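\documentclass[reqno,12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\nz}{\mathfrak{n}}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\pol}{pol}
\DeclareMathOperator{\cut}{cut}

\begin{document}

\title[A Multilevel Basis Stable in Two Weighted Norms]
{A Fast Multilevel Basis for Reaction-Diffusion Problems, Uniformly Stable for Arbitrary Jumps in Both Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass{65F08, 65F15, 65N30, 65T60, 05C50}
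\keywords{Reaction-Diffusion Equations, Discontinuous Coefficients, Stable Decomposition, Wavelets, Graph Laplacians, Cheeger Inequality}

\begin{abstract}
We study linear finite elements on a shape-regular mesh for reaction-diffusion equations whose two coefficients are positive and constant on each element, but otherwise arbitrary. We construct a coefficient-adapted multilevel basis that is stable both in the reaction-weighted $L^2$ norm and in the diffusion-weighted $H^1$ seminorm, with constants that depend only on the shape regularity. For $N$ unknowns and in exact arithmetic, a randomized algorithm builds the basis in $N^{1+o(1)}$ operations, and the change of basis and its inverse take $O(N)$ operations. Both counts hold up to factors polylogarithmic in $N$, the contrast, the smallest mesh size and the accuracy. The underlying theorem holds for every grounded graph Laplacian with positive vertex masses: a fast orthogonal transform diagonalizes it up to an absolute constant factor. In particular, all its eigenvalues can be found up to such a factor in almost linear time. The main tool is a Cheeger-type theorem whose constants do not depend on the number of eigenvalues involved. The constants are large, and no claim of practical efficiency is made.
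\end{abstract}

\maketitle

\section{Introduction}
This paper is concerned with multilevel decompositions of the linear finite element space $V_h$ for the problem
\begin{equation}\label{eq:model}
\left\{\begin{array}{rl}
-\nabla\cdot(\omega\nabla u)+\rho\,u=f&\mbox{ in }\Omega,\\
u=0&\mbox{ on }\Gamma_D,\\
\omega\,\partial u/\partial n=g_N&\mbox{ on }\partial\Omega\setminus\Gamma_D.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$, $d=2,3$, is a polygonal or polyhedral domain and $\Gamma_D$ has positive measure. The coefficients $\omega,\rho>0$ may take unrelated values on every element of the mesh. The energy has the two parts $|v|_{1,\omega}^2=\int\omega|\nabla v|^2$ and $\|v\|_{0,\rho}^2=\int\rho v^2$.

For constant coefficients, one multilevel decomposition is stable for both parts. This fact underlies the BPX preconditioner \cite{BPX} and the finite element wavelets of \cite{VW,DS}. In a suitable wavelet basis, the stiffness matrix and the mass matrix are both equivalent to diagonal matrices, and the change of basis is cheap. Such a basis can therefore replace the eigenfunctions wherever constant factors do not matter.

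With jumps in $\omega$, the standard decomposition is stable under quasi-monotonicity \cite{DSW}, and nearly stable on a subspace of fixed codimension if the coarsest mesh resolves the jumps \cite{XZ}. Kolev, Xu and Zhu \cite{KXZ} added a discontinuous $\rho$. They reduced the analysis to finding interpolation operators that are stable for both weights, and they constructed such operators, up to logarithms and on that subspace, when $\omega$ and $\rho$ order the subdomains in the same way. For different orderings, their case (C2), the bounds depend on the smaller of the two jumps. Recent operators of the same type \cite{LZ} also need local conditions on the coefficients.

Coefficient-adapted constructions allow unresolved jumps. Gamblets and related hierarchical bases \cite{Ow,FP} have constants that depend on the contrast. Spectral coarse spaces \cite{GE,CEL} remove this dependence from two-level estimates, at the price of local eigenproblems. Each single system arising from \eqref{eq:model} can be solved in nearly linear time by graph Laplacian solvers \cite{ST,BHV,KS}. These solvers also make the spectral wavelet frames of \cite{HVG} fast, but those frames are redundant. Non-redundant transforms on graphs were proposed in \cite{CM,LGT,LJS}. We know of none that is proved to be both fast and uniformly stable on all weighted graphs.

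In this paper we construct, for all $\omega$ and $\rho$, a basis $\psi_1,\dots,\psi_N$ of $V_h$ and numbers $\tilde\lambda_i>0$ such that
\begin{equation}\label{eq:main}
\Big\|\sum_i c_i\psi_i\Big\|_{0,\rho}^2\simeq\sum_i c_i^2,\qquad
\Big|\sum_i c_i\psi_i\Big|_{1,\omega}^2\simeq\sum_i\tilde\lambda_i c_i^2 .
\end{equation}
The constants depend only on the shape regularity. There are no logarithms in \eqref{eq:main}, no exceptional subspace, and no relation between the coefficients. The eigenfunctions also satisfy \eqref{eq:main}, but they form a dense matrix. Our basis has a transform of nearly linear cost (Theorem~\ref{thm:main}), and a randomized algorithm finds it in almost linear time (Theorem~\ref{thm:setup}). The contrast and the smallest mesh size enter these costs polylogarithmically.

The proof uses no geometry and applies to every grounded graph Laplacian. The number $\tilde\lambda_i$ is within a constant factor of the $i$-th eigenvalue $\lambda_i$, for every $i$. To our knowledge, even this was not known to be computable in almost linear time. Stochastic eigenvalue counts, as in \cite{MNSUW}, have a relative error $\varepsilon$ in the index, and $\lambda_{(1+\varepsilon)i}/\lambda_{(1-\varepsilon)i}$ can be arbitrarily large.

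The difficulty is to get dimensions exactly right. Random sampling of a spectral subspace is well conditioned only with oversampling, and next to a spectral gap there is no room to oversample. We show that where this room is missing, the low eigenvectors can be accounted for one by one by disjoint clusters of nodes. What remains after the clusters are removed leaves room to oversample (Theorem~\ref{thm:struct}). The localization step starts from the idea, due to \cite{LOT,LRTV}, of separating nodes by their direction in the spectral embedding. The higher-order Cheeger inequalities proved there, and the clustering theorem of \cite{OT}, lose factors that grow with the number of eigenvalues. We have to avoid any such loss.

The result has limits. The hierarchy depends on both coefficients, so it says nothing about geometric multigrid. The basis functions are localized in the spectrum and need not have small support. Operations are counted in exact arithmetic, and the constants and the powers of the logarithms are large.

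Section~\ref{sec:pre} reduces the problem to matrices and collects the tools. Section~\ref{sec:avg} constructs the clusters and the associated averaging operator. Section~\ref{sec:basis} builds the basis and the resulting preconditioners, and Section~\ref{sec:cost} bounds the cost of the construction.

We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$, and $x\simeq y$ if also $y\lesssim x$. In statements about $V_h$, the constant may depend on the shape regularity. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. An isometry is a matrix with orthonormal columns.

\section{Notation and Preliminaries}\label{sec:pre}
Let the simplicial mesh be conforming and shape regular, and let it resolve $\Gamma_D$. On an element $T$ of diameter $h_T$, a linear function satisfies
\[
|v|_{H^1(T)}^2\simeq h_T^{d-2}\sum_{x,y}(v(x)-v(y))^2,\qquad \|v\|_{L^2(T)}^2\simeq h_T^d\sum_x v(x)^2,
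\]
where $x,y$ run over the vertices of $T$. Summing with the weights $\omega$ and $\rho$, we obtain for the vector $f$ of free nodal values of $v\in V_h$
\begin{equation}\label{eq:fe}
|v|_{1,\omega}^2\simeq f^TLf,\qquad \|v\|_{0,\rho}^2\simeq f^TMf .
\end{equation}
Here $M=\diag(m_x)$ is positive. The matrix $L$ has $O(N)$ nonzero entries and is a \emph{grounded Laplacian}: it is symmetric positive definite, with nonpositive off-diagonal entries and nonnegative row sums.

Except in Section~\ref{sec:prec}, $L$ is now any grounded Laplacian of order $N\ge2$ with $\nz$ nonzero entries, and $M$ is any positive diagonal matrix. Let $\lambda_1\le\dots\le\lambda_N$ be the eigenvalues of
\[
H=M^{-1/2}LM^{-1/2}.
\]
We are given $\Lambda\ge2$ such that all $\lambda_i$ and $m_x$ lie in $[\Lambda^{-1},\Lambda]$. For \eqref{eq:model} on a fixed domain, after scaling the two coefficients, we may take
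\begin{equation}\label{eq:Lambda}
\log\Lambda=O\big(\log(2+\cJ(\omega)\cJ(\rho)/h_{\min})\big),\qquad \cJ(\omega)=\max\omega/\min\omega .
\end{equation}
``With high probability'' means with failure probability at most $(N\Lambda)^{-c}$, for a fixed $c$ as large as needed.

Let $E_\mu$ be the spectral projector of $H$ for $[0,\mu]$, and let $n(\mu)$ be its rank. For $\alpha<\beta$ we fix a cutoff $\chi_{\alpha,\beta}:\R\to[0,1]$ which is $1$ on $(-\infty,\alpha]$ and $0$ on $[\beta,\infty)$. It is built from $e^{-1/x}$ in the usual way, and so lies in the Gevrey class of order two. We set
\[
g_\mu=\chi_{1/2,\,2/3}\big(H(H+\mu I)^{-1}\big),\qquad\text{so that}\qquad E_\mu\le g_\mu\le E_{2\mu}.
\]

\begin{definition}
A matrix with $O(N)$ rows and columns and norm at most $N^p$ is \emph{$p$-fast} if, for every $\eta\in(0,\frac12)$, one can write down and run in $\nz\log_2^p(N\Lambda/\eta)$ operations a linear straight-line program whose matrix is within $\eta$ of it in operator norm.
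\end{definition}

We omit $p$. In each lemma, the exponent of the output depends only on the exponents of the inputs and on the parameters called fixed. The lemmas will be nested only to a bounded depth.

\begin{lemma}\label{lm:fast}
Sums, products, transposes and submatrices of fast matrices are fast, and so are matrices made of a fixed number of fast blocks. Moreover:
\begin{enumerate}
\item If $X$ is fast and symmetric with $\|X\|\le1$, then $\chi_{\alpha,\beta}(X)$ is fast for fixed $\alpha,\beta$.
\item If $X$ is fast and its nonzero singular values lie in a fixed compact subset of $(0,\infty)$, then its pseudo-inverse and the orthogonal projector onto $\ran X$ are fast. If $X$ is also injective, the isometry $\pol X=X(X^TX)^{-1/2}$ is fast.
\item $g_\mu$ is fast for every $\mu>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Transposition reverses a program, and the other operations in the first sentence are immediate. On a bounded interval, a Gevrey function of order two is within $\eta$ of a polynomial of degree $O(\log^2(1/\eta))$. We evaluate this polynomial at a symmetric approximation of $X$ by the Chebyshev recurrence. For symmetric contractions $\|T_i(X)-T_i(X')\|\le i^2\|X-X'\|$, so errors grow only polynomially in the degree. This proves (1). The same argument for $X^TX$, with cut-off versions of $x^{-1}$ and $x^{-1/2}$, proves (2).

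For (3), write $H(H+\mu I)^{-1}=I-M^{1/2}(M+L/\mu)^{-1}M^{1/2}$. By \cite{KS}, a Laplacian has an approximate Cholesky factorization of nearly linear size, with relative spectral error $\frac12$, computable in nearly linear time with high probability. We apply this to $M+L/\mu$ with its ground vertex added. Then $O(\log(1/\eta))$ Richardson steps give the inverse with relative spectral error $\eta$, and (1) applies.
\end{proof}

We use two standard estimators, both correct with high probability after $O(\log N\Lambda)$ products. Gaussian probes give the column norms and the Frobenius norm of a fast matrix to any fixed relative accuracy, up to a negligible additive error. The power method gives the extreme eigenvalues of a fast symmetric matrix to within any fixed fraction of its norm.

The next lemma provides fast substitutes for Gaussian matrices. The use of universality for this purpose follows \cite{CDDR}.

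\begin{lemma}\label{lm:sketch}
There is an absolute $c_0\in(0,\frac12]$ with the following property. Let $B$ be fast, with at most $N$ rows, $n\le N$ columns and $\|B\|\le1$, and let $1\le\ell\le N$. In each of the following cases, a fast $n\times\ell$ matrix $\Theta$ with the stated properties can be found with high probability in $\nz\log^{O(1)}(N\Lambda)$ operations.
\begin{enumerate}
\item If $\ell\le c_0\|B\|_F^2$, the $\ell$ singular values of $B\Theta$ lie in $[\frac12,2]$, and $\|\Theta\|\le3\sqrt n/\|B\|_F$.
\item If $\rank B\le c_0\ell$ and $\gamma>0$ is fixed, then $\|B\Theta\|\le2$ and $BB^T\le4B\Theta\Theta^TB^T+\gamma^2I$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $G$ be a standard Gaussian $n\times\ell$ matrix and let $\|A\|\le1$. By Gaussian concentration and a net argument, the following holds with probability $0.99$ if $c_0$ is small. If $\ell\le c_0\|A\|_F^2$, the $\ell$ singular values of $AG$ are within $10\%$ of $\|A\|_F$. If $A$ has at most $c_0\ell$ rows and they are orthonormal, the singular values of $AG$ are within $10\%$ of $\sqrt\ell$.

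We construct a fast random matrix $\Xi$ with the same two properties, with $20\%$ and probability $0.9$. Let $C_1$ be a large constant. If $\ell\le C_1\log N$, or if $N$ is bounded, take $\Xi=G$. Otherwise let $N'\in[N,2N)$ be a power of two, and let $\Xi$ consist of the first $n$ rows of $DWS$. Here $D$ is a diagonal matrix of random signs and $W$ is the orthogonal Hadamard matrix of order $N'$. The $N'\times\ell$ matrix $S$ has independent entries, equal to $\pm\pi^{-1/2}$ with probability $\pi/2$ each and to zero otherwise, where $\pi=C_1\log^5N/N'$.

Put $s^2=\|A\|_F^2+\ell$. By the Khintchine--Kahane inequality, with probability $0.99$ all columns of $A'=[A,0]DW$ have norm $\lesssim s\sqrt{\log N/N'}$. Fix such a $D$. Then $A\Xi=A'S$ has the covariance of $AG$, and it is a sum of independent centered matrices of norm at most $b\lesssim C_1^{-1/2}s/\log^2N$.

We now use \cite[Theorem 2.6]{BvH}. Let $\mathbf X$ be a symmetric matrix of order $D_0$ which is a deterministic matrix plus a sum $\mathbf Y$ of independent centered matrices of norm at most $b$. Suppose that $\|\mathbb E\mathbf Y^2\|\le s^2$ and $\mathbb E(u^T\mathbf Yv)^2\le s_*^2$ for all unit $u,v$. Then, with probability at least $1-D_0e^{-t}$, the Hausdorff distance between the spectra of $\mathbf X$ and of a Gaussian matrix with the same mean and covariance is
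\[
\lesssim s_*t^{1/2}+b^{1/3}s^{2/3}t^{2/3}+bt .
\]
Take $\mathbf X=\left(\begin{smallmatrix}0&X^T\\X&-sI\end{smallmatrix}\right)$, where $X$ is the tall one of $A\Xi$ and its transpose. Then $s_*\le2$. For $t\simeq\log N$ and large $C_1$, the distance is an arbitrarily small multiple of $s$. The nonnegative eigenvalues of $\mathbf X$ are $\frac12(\sqrt{s^2+4s_i^2}-s)$, where the $s_i$ are the singular values of $X$, and the other eigenvalues are at most $-s$. So the extreme singular values of $A\Xi$ are within $s/100$ of those of $AG$, as required.

For (1), use $A=B$ and $A=I$, and divide $\Xi$ by an estimate of $\|B\|_F$. For (2), let the rows of $A$ be an orthonormal basis of $\ran B^T$, and take $\Theta=\Xi/\sqrt\ell$. With probability at least $\frac12$, $\Theta$ is fast and the stated inequalities hold with a fixed margin. We test them by the power method and repeat the draw if necessary.
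\end{proof}

Finally, we call a matrix \emph{$(\varepsilon,r)$-small} if at most $r$ of its singular values exceed $\varepsilon$. This property is preserved under multiplication by contractions. Both parameters add when matrices are added.

\section{Averaging operator}\label{sec:avg}
For a set $S$ of nodes let $m(S)=\sum_{x\in S}m_x$. The \emph{cluster matrix} of disjoint nonempty sets $S_1,\dots,S_k$ is the isometry $C$ with columns $M^{1/2}\mathbf 1_{S_i}/\sqrt{m(S_i)}$. In the variable $f=M^{-1/2}u$, the operator $CC^T$ averages over each $S_i$ and puts zero elsewhere. In this section we choose the sets for a given frequency $\mu>0$.

Fix $\varepsilon\in(0,\frac12]$ and $R\ge1$, and put
\begin{equation}\label{eq:const}
\begin{gathered}
\theta=\varepsilon^2/6,\qquad \tau=(64R)^{-1/2},\qquad \delta=\theta\tau^6/40,\qquad \xi=2^{-14}\theta^2\tau^4,\\
K=144/(\xi\delta^2),\qquad \sigma=\sqrt\xi/4 .
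\end{gathered}
\end{equation}
Let $\Delta_0=H(H+\mu I)^{-1}$. For $u=M^{1/2}f$ we have
\[
u^T\Delta_0u=\min_{f'}\Big(\sum_xm_x(f_x-f'_x)^2+\mu^{-1}f'^TLf'\Big).
\]
This is a Schur complement of the Laplacian of a connected graph with $2N+1$ vertices, one of which is the ground. By \cite[Theorem 2.2]{DKPRS}, one finds in nearly linear time, with high probability, a Laplacian on the remaining vertices with $O(N\log N\Lambda)$ edges that approximates the Schur complement within factors $e^{\pm1/2}$. After scaling we have a sparse matrix $\Delta$ with
\begin{equation}\label{eq:Delta}
\tfrac13\Delta_0\le\Delta\le\Delta_0\le I,\qquad u^T\Delta u=\sum_{0\le x<y\le N}w_{xy}(f_x-f_y)^2,
\end{equation}
where $f_0=0$ and $w_{xy}=w_{yx}\ge0$. In particular $\sum_yw_{xy}\le m_x$ for $x\ge1$.

Let $w(S,S')$ be the total weight between two disjoint sets. Let $\cut(S)$ be the weight between $S$ and its complement, including the ground, and put $\phi(S)=\cut(S)/m(S)$. We use the two standard forms of Cheeger's inequality (see \cite{Chung}).
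\begin{enumerate}
\item[(Ch1)] If $u\neq0$, some level set $S$ of $|f|$ inside the support of $u$ has $\phi(S)^2\le2u^T\Delta u/|u|^2$.
\item[(Ch2)] Let $f$ be nonconstant on $S$, with
\[
\sum_{x<y\in S}w_{xy}(f_x-f_y)^2\le\frac{\delta^2}2\min_c\sum_{x\in S}m_x(f_x-c)^2 .
\]
Then a level set of $f$ splits $S$ into nonempty sets $S',S''$ with $w(S',S'')\le\delta\min\{m(S'),m(S'')\}$.
\end{enumerate}
A nonempty set $S$ is a \emph{cluster} if $\phi(S)\le\theta/2$ and
\begin{equation}\label{eq:poincare}
\min_c\sum_{x\in S}m_x(f_x-c)^2\le\frac4{\delta^2}\sum_{x<y\in S}w_{xy}(f_x-f_y)^2\qquad\text{for all }f.
\end{equation}

We shall remove clusters from the set of nodes one after another. Let $U$ be the set of remaining nodes, $\Delta_U$ the principal submatrix on $U$, and $n_U(t)$ the number of its eigenvalues in $[0,t]$. For $x\in U$ define
\[
F_x=\chi_{\xi,2\xi}(\Delta_U)e_x,\qquad a_x=|F_x|^2,\qquad \nu_x=|\chi_{\theta,2\theta}(\Delta_U)e_x|^2 .
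\]
We regard $a$ and $\nu$ as measures on $U$, so that
\begin{equation}\label{eq:counts}
n_U(\xi)\le a(U),\qquad n_U(\theta)\le\nu(U)\le n_U(2\theta).
\end{equation}
Call $U$ \emph{reducible} if $a(U)\ge\frac12$ and $\nu(U)\le2R\,a(U)$. Call it \emph{terminal} if $a(U)<1$ or $\nu(U)\ge R\,a(U)$. Every $U$ is at least one of the two.

Ignoring nodes with $a_x=0$, we put
\begin{gather*}
c_{xy}=\frac{F_x^TF_y}{|F_x||F_y|},\qquad N_y=\{x:|c_{xy}|>\tau/2\},\\
v^y_x=\sqrt{a_x}\,(|c_{xy}|-\tau)_+ .
\end{gather*}
Since $\sum_y(p^TF_y)^2\le|p|^2$ for every vector $p$, we have
\begin{equation}\label{eq:bessel}
\sum_ya_yc_{xy}^2\le1,\qquad a(N_x)\le4\tau^{-2},\qquad |v^y|\le1 .
\end{equation}

\begin{lemma}\label{lm:local}
Let $U$ be reducible. There is a set of nodes $y$, called good, of $a$-measure at least $\tau^2a(U)/4$, with the following two properties. First, $\nu(N_y)\le\tau^{-6}$. Second, for every $\hat v$ supported in $N_y$ with $|\hat v-v^y|\le\sqrt\xi/\tau$, {\rm(Ch1)} gives a set $S\subset N_y$ with $\phi(S)\le\theta/4$.
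\end{lemma}
\begin{proof}
For a vector-valued function $p$ on $U$, let $\cE(p)$ be the sum of the $\Delta_U$-energies of its components. Thus $\cE(F)\le2\xi\,a(U)$. If $\Phi$ is positively homogeneous of degree one with Lipschitz constant $b$, then \eqref{eq:Delta} gives
\begin{equation}\label{eq:lip}
\cE(\Phi\circ F)\le b^2\cE(F).
\end{equation}

First take $\Phi(p)=p\otimes p/|p|$. If $c$ is the cosine of the angle between $p$ and $p'$, then
\[
|\Phi(p)-\Phi(p')|^2=(|p|-|p'|)^2+2|p||p'|(1-c^2)\le2|p-p'|^2 .
\]
The Gram matrix of the vectors $\Phi(F_x)$ is $\Gamma_{xy}=\sqrt{a_xa_y}\,c_{xy}^2$. It satisfies $\tr\Gamma=a(U)$ and, by \eqref{eq:lip}, $\tr(\Delta_U\Gamma)\le4\xi a(U)\le\theta a(U)/2$. Hence its compression to the eigenspace of $\Delta_U$ for $[0,\theta]$ has trace at least $a(U)/2$. That eigenspace has dimension at most $2R\,a(U)$, so by the Cauchy--Schwarz inequality
\[
\sum_{x,y}a_xa_yc_{xy}^4=\|\Gamma\|_F^2\ge\frac{a(U)}{8R}=8\tau^2a(U).
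\]
For $|c|\le1$ we have $c^4\le4\tau^2c^2+4(|c|-\tau)_+^2$. With \eqref{eq:bessel}, this gives
\begin{equation}\label{eq:avg1}
\sum_ya_y|v^y|^2\ge\tau^2a(U).
\end{equation}

Next take $\Phi(p)=\big((|p^TF_y|-\tau|p||F_y|)_+\big)_y$. At any $p$, the indices of the nonzero components satisfy $\sum\tau^2|F_y|^2\le1$. Along a segment with unit direction $e$, the derivative of $\Phi$ therefore has norm at most $(\sum_y(e^TF_y)^2)^{1/2}+1\le2$ almost everywhere. The $y$-th component of $\Phi(F_x)$ is $\sqrt{a_y}\,v^y_x$, so \eqref{eq:lip} gives
\begin{equation}\label{eq:avg2}
\sum_ya_y\,(v^y)^T\Delta v^y\le8\xi\,a(U).
\end{equation}
By symmetry and \eqref{eq:bessel} we also have
\begin{equation}\label{eq:avg3}
\sum_ya_y\nu(N_y)=\sum_x\nu_xa(N_x)\le8R\tau^{-2}a(U)=\tfrac18\tau^{-4}a(U).
\end{equation}

Draw $y$ with probability $a_y/a(U)$. By \eqref{eq:avg1} and $|v^y|\le1$, we have $|v^y|^2\ge\tau^2/2$ with probability at least $\tau^2/2$. By \eqref{eq:avg2} and \eqref{eq:avg3}, each of the bounds $(v^y)^T\Delta v^y\le64\xi/\tau^2$ and $\nu(N_y)\le\tau^{-6}$ fails with probability at most $\tau^2/8$. Call $y$ good if all three bounds hold. For good $y$ we have $|\hat v|\ge\tau/2$ and, since $\Delta\le I$, $\hat v^T\Delta\hat v\le81\xi/\tau^2$. Then (Ch1) gives $\phi(S)^2\le648\xi/\tau^4\le\theta^2/16$.
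\end{proof}

The next step trims such a set by minimum cuts, as in \cite{LR,SW}. The measure $\nu$ bounds the depth of the recursion by a constant.

\begin{lemma}\label{lm:extract}
Every nonempty $S\subset U$ with $\phi(S)\le\theta/4$ and $\nu(S)\le\tau^{-6}$ contains a cluster.
\end{lemma}
\begin{proof}
We first note that
\begin{equation}\label{eq:nu}
\emptyset\ne T\subset U,\quad\phi(T)\le\theta/2\qquad\Longrightarrow\qquad\nu(T)\ge\tfrac12 .
\end{equation}
Indeed, the unit vector $u=M^{1/2}\mathbf 1_T/\sqrt{m(T)}$ has energy at most $\theta/2$, so $\frac12\le|\chi_{\theta,2\theta}(\Delta_U)u|^2\le\nu(T)$.

Put $S_0=S$ and $\phi_i=\theta/4+5\delta i$. Suppose that $S_i\neq\emptyset$ satisfies $\phi(S_i)\le\phi_i\le\theta/2$ and $\nu(S_i)\le\tau^{-6}-i/2$. By \eqref{eq:nu}, $i+1\le2\tau^{-6}$, and so $\phi_{i+1}\le\theta/2$. Choose $T\subset S_i$ maximizing
\begin{equation}\label{eq:trim}
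(\phi_i+2\delta)\,m(T)-\cut(T)
\end{equation}
up to an additive error $\delta\min_xm_x$. The value at $S_i$ is at least $2\delta m(S_i)$. Hence $T\ne\emptyset$ and $\phi(T)\le\phi_i+2\delta\le\theta/2$. If $T$ satisfies \eqref{eq:poincare}, it is a cluster.

Otherwise (Ch2) splits $T$ into $T'$ and $T''$. We compare the values of \eqref{eq:trim} at $T$ and $T''$, using
\[
\cut(T)-\cut(T'')=\cut(T')-2w(T',T'').
\]
This gives $\phi(T')\le\phi_i+5\delta$, and the same holds for $T''$. By \eqref{eq:nu}, $\nu(T'')\ge\frac12$, so we can continue with $S_{i+1}=T'$. The process stops within $2\tau^{-6}$ rounds.
\end{proof}

\begin{theorem}\label{thm:struct}
Let $K$ and $\sigma$ be given by \eqref{eq:const}; they depend only on $\varepsilon$ and $R$. For every $\mu>0$ there are a cluster matrix $C$ with $k\ge0$ columns and an integer $z\ge0$ such that:
\begin{enumerate}
\item $\|(I-E_\mu)C\|\le\varepsilon$;
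\item $|C^Tu|\ge\sigma|u|$ on a subspace of $\ran E_{\mu/K}$ of codimension at most $z$, and hence $n(\mu/K)\le k+z$;
\item $n(\mu)\ge k+Rz$.
\end{enumerate}
\end{theorem}
\begin{proof}
By Lemmas~\ref{lm:local} and~\ref{lm:extract}, a reducible set contains a cluster. So we can remove disjoint clusters until the remaining set $U$ is terminal. Let $C$ be the matrix of any family obtained in this way, and put $z=n_U(\xi)$. By \eqref{eq:counts}, $n_U(2\theta)\ge Rz$.

From \eqref{eq:Delta} and $(s-t)^2\le2s^2+2t^2$ we get $C^T\Delta C\le\theta I$. Also $\Delta\ge\frac13\Delta_0\ge\frac16(I-E_\mu)$. This proves (1).

The eigenspace of $\Delta_U$ for $[0,2\theta]$ is orthogonal to $\ran C$. On the sum of these two spaces, $u^T\Delta u\le3\theta|u|^2$, and so $u^T\Delta_0u\le9\theta|u|^2\le\frac12|u|^2$. The min-max principle gives (3).

For (2), let $u\in\ran E_{\mu/K}$, so that $u^T\Delta u\le|u|^2/K$. Impose the $z$ conditions that the restriction $u_U$ be orthogonal to the eigenspace of $\Delta_U$ for $[0,\xi]$. Write $u=u_U+CC^Tu+u'$. Summing \eqref{eq:poincare} over the clusters gives $|u'|\le2\delta^{-1}K^{-1/2}|u|$. Since $\Delta\le I$,
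\[
\sqrt\xi\,|u_U|\le|\Delta^{1/2}u_U|\le K^{-1/2}|u|+|C^Tu|+|u'| .
\]
Therefore
\[
|u|\le2\xi^{-1/2}\big(|C^Tu|+3\delta^{-1}K^{-1/2}|u|\big)=2\xi^{-1/2}|C^Tu|+\tfrac12|u| ,
\]
which is (2).
\end{proof}

In particular, a spectral gap of constant ratio forces clustering, however many eigenvalues lie below it.

\begin{corollary}
For every $\varepsilon\in(0,\frac12]$ there is a $K$, depending only on $\varepsilon$, such that whenever $\lambda_{i+1}>K\lambda_i$ there is a cluster matrix with exactly $i$ columns and $\|E_{\lambda_i}-CC^T\|\le\varepsilon$.
\end{corollary}
\begin{proof}
Take $R=2$ and $\mu=K\lambda_i$. Then $k+2z\le i\le k+z$, so $k=i$. Now use (1).
\end{proof}

\section{Multilevel Basis}\label{sec:basis}

\subsection{Fast Complements}
We need two facts about fast matrices in general. The first one captures the leading eigenvectors of a fast matrix, without any spectral gap, provided that spare dimensions are available.

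\begin{lemma}\label{lm:enlarge}
Fix $0<\alpha<\beta\le1$. Let $X$ and $G$ be fast square matrices of the same order, at most $N$, with $0\le X\le I$ and $\|G\|\le1$. Suppose that at most $z$ eigenvalues of $X$ exceed $\alpha$, and let the integer $\ell$ satisfy
\[
z\le c_0\ell,\qquad \ell\le c_0(\|G\|_F^2-z).
\]
Then there is a fast isometry $Z$ with $\ell$ columns and $\ran Z\subset\ran X+\ran G$, such that $v^TXv\le\beta|v|^2$ whenever $Z^Tv=0$.
\end{lemma}
\begin{proof}
The case $\ell=0$ is trivial. Fix $\alpha<\alpha'<\alpha''<\beta$, define $\gamma$ by $17\gamma^2=\beta-\alpha''$, and put
\[
B_1=\chi_{\alpha,\alpha'}(X)G,\qquad B_2=I-\chi_{\alpha',\alpha''}(X).
\]
The ranges of these matrices are orthogonal and lie in $\ran X+\ran G$. Moreover,
\[
\|B_1\|_F^2\ge\|G\|_F^2-z,\qquad \rank B_2\le z,\qquad X\le\alpha''I+B_2^2 .
\]
Take $\Theta_1$ for $B_1$ and $\Theta_2$ for $B_2$ from the two cases of Lemma~\ref{lm:sketch}. The singular values of $\gamma B_1\Theta_1+B_2\Theta_2$ lie in $[\gamma/2,4]$; let $Z$ be its polar factor. If $Z^Tv=0$, then $|\Theta_2^TB_2v|\le2\gamma|v|$. Hence $|B_2v|^2\le17\gamma^2|v|^2$, and the claim follows.
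\end{proof}

The second fact gives a fast basis of an orthogonal complement. A \emph{coordinate embedding} is a matrix whose columns are distinct coordinate vectors.

\begin{lemma}\label{lm:complete}
Fix $A\ge1$. Let $Y:\R^k\to\R^{k+q}$ be a fast isometry, where $q\ge1$ and $k+q\le N$. If $Y-J$ is $(\frac12,Aq)$-small for a given coordinate embedding $J$, there is a fast isometry onto $(\ran Y)^\perp$.
\end{lemma}
\begin{proof}
We use block Householder transformations (cf.\ \cite{SB}). Let $Y_0,Y_1$ be fast isometries of the same size, and suppose that $D=Y_0-Y_1$ satisfies $|Dy|\ge c|y|$ for a fixed $c>0$. The matrix $T=I-Y_1^TY_0$ satisfies $T+T^T=D^TD$ and $D^TY_0=T$. Thus $T^{-1}$ is fast, and
\begin{equation}\label{eq:house}
O=I-DT^{-1}D^T\quad\text{is fast and orthogonal, with } OY_0=Y_1 .
\end{equation}

\emph{Step 1: any fast isometry with $k\le A'q$, for fixed $A'$.}
Put $n=k+q$. If $n<4/c_0$, we use Gram--Schmidt with pivoting. Otherwise let $Y_1$ consist of the first $b=\min\{k,\lfloor c_0n/2\rfloor\}$ columns of $Y$, and let $B$ consist of the last $n-b$ columns of $I-Y_1Y_1^T$. Then $\|B\|_F^2\ge n-2b\ge n/2$. Lemma~\ref{lm:sketch}(1) gives $\Theta$ with $b$ columns, $\|\Theta\|\le5$ and $|B\Theta y|\ge|y|/2$. The isometries
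\[
Y_0=\pol\begin{pmatrix}I/4\\ \Theta\end{pmatrix},\qquad
Y_0'=\pol\begin{pmatrix}-\Theta^T\\ I/4\end{pmatrix}
\]
have complementary orthogonal ranges, and
\[
|(Y_0-Y_1)y|\ge|(I-Y_1Y_1^T)Y_0y|\ge|y|/24 .
\]
By \eqref{eq:house}, $OY_0'$ is a fast isometry onto $(\ran Y_1)^\perp$. In this basis the other columns of $Y$ form a fast isometry $\R^{k-b}\to\R^{n-b}$, and we repeat the step. Every round but the last shrinks $n$ by a factor $1-c_0/4$ or better, and $n$ stays at least $q$. So the number of rounds is bounded in terms of $A'$.

\emph{Step 2: $k>A'q$, with $A'$ large in terms of $A$.}
We apply Lemma~\ref{lm:enlarge} with
\[
X=\tfrac14(Y-J)^T(Y-J),\quad G=I,\quad\alpha=\tfrac1{16},\quad\beta=\tfrac14,\quad z=Aq,
\]
and $\ell=\lceil z/c_0\rceil$. Since $\ell\le k/2$, Step 1 gives a fast isometry $Z'$ onto $(\ran Z)^\perp$. We have $\|(Y-J)Z'\|\le1$, and hence $|(Y+J)Z'y|\ge|y|$. So \eqref{eq:house} applies to $Y_0=-JZ'$ and $Y_1=YZ'$.

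Let $J'$ consist of the coordinate vectors missing from $J$. Then $P=O\,[JZ,J']$ is a fast isometry onto $(\ran YZ')^\perp$. Step 1 applies to the isometry $P^TYZ:\R^\ell\to\R^{\ell+q}$. Multiplying the resulting complement by $P$ finishes the proof.
\end{proof}

\subsection{Nested Spaces}
From now on $\varepsilon=1/64$ and $R=8/c_0^2$. All the numbers in \eqref{eq:const} are then absolute constants.

\begin{lemma}\label{lm:cut}
Let $\mu$, $C$, $k$, $z$ be as in Theorem~\ref{thm:struct}. There are a number $r$ and an integer $\ell\ge2z$ with
\begin{equation}\label{eq:r}
n(\mu)-k\le r\le n(2\mu)-k,\qquad c_0r/4-1\le\ell\le c_0r/2,
\end{equation}
and a fast isometry $Q$ with $k+\ell$ columns, such that
\begin{equation}\label{eq:sandwich}
\ran E_{\mu/(2K)}\subset\ran Q\subset\ran E_{2\mu}.
\end{equation}
The first $k$ columns of $Q$ differ from $C$ by a $(4\varepsilon,r)$-small matrix. Moreover, $(I-CC^T)E_\mu$ is $(\varepsilon,r)$-small.
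\end{lemma}
\begin{proof}
We have $\|g_\mu C-C\|\le\varepsilon$. So $\tilde C=\pol(g_\mu C)$ is fast, its range lies in $\ran E_{2\mu}$, and $\|\tilde C-C\|\le2\varepsilon$. For $u\in\ran E_\mu$ we have $\tilde C^Tu=(C^Tg_\mu^2C)^{-1/2}C^Tu$, whence
\begin{equation}\label{eq:tilde}
|\tilde C^Tu|\ge|C^Tu|\qquad\text{for }u\in\ran E_\mu .
\end{equation}
Put $P=I-\tilde C\tilde C^T$, $G=Pg_\mu$ and $r=\|G\|_F^2$. The contraction $G$ is the identity on $\ran E_\mu\cap\ran P$, and its range lies in $\ran E_{2\mu}\cap\ran P$. This gives the bounds on $r$.

By Theorem~\ref{thm:struct}(1), $|C^Tu|^2\ge(1-\varepsilon^2)|u|^2$ on a $k$-dimensional subspace of $\ran E_\mu$. Therefore $(I-CC^T)E_\mu$ is $(\varepsilon,r)$-small, and by \eqref{eq:tilde} so is $PE_\mu$.

Choose any integer $\ell\ge0$ as in \eqref{eq:r}; an estimate of $r$ suffices for this. By Theorem~\ref{thm:struct}(3), $z\le c_0^2r/8$. If $z\ge1$, then $c_0r/8\ge1$ and $\ell\ge c_0r/8\ge z/c_0$. So in all cases $z\le c_0\ell$ and $\ell\le c_0(r-z)$.

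Let $g=g_{\mu/(2K)}$ and $X=Pg^2P$. By Theorem~\ref{thm:struct}(2) and \eqref{eq:tilde}, at most $z$ eigenvalues of $X$ exceed $1-\sigma^2$. Lemma~\ref{lm:enlarge} with $\beta=1-\sigma^2/2$ gives $Z$ with range in $\ran E_{2\mu}\cap\ran P$. Then $Y=[\tilde C,Z]$ is a fast isometry. If $Y^Tv=0$, then $|gv|^2\le\beta|v|^2$, and so
\begin{equation}\label{eq:angle}
v^T(I-g)v\ge\tfrac14\sigma^2|v|^2\qquad\text{for }v\perp\ran Y .
\end{equation}

Define the space $V$ by
\[
V^\perp=(I-g)(\ran Y)^\perp .
\]
By \eqref{eq:angle}, $\dim V=k+\ell$, and the orthogonal projector $\Pi$ onto $V$ is fast by Lemma~\ref{lm:fast}(2). The space $V$ contains $\ker(I-g)\supset\ran E_{\mu/(2K)}$. The space $\ran(I-E_{2\mu})$ is orthogonal to $\ran Y$ and is fixed by $I-g$, so it lies in $V^\perp$. Thus $V$ satisfies \eqref{eq:sandwich}.

The nonzero principal angles $\vartheta_i$ between $V$ and $\ran Y$ are the same as those between their complements. By \eqref{eq:angle}, $\cos\vartheta_i\ge\sigma^2/4$. Hence $Q=\pol(\Pi Y)$ is a fast isometry onto $V$. The numbers $\sin\vartheta_i$ are the nonzero singular values of
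\[
\Pi(I-YY^T)=\Pi g(I-YY^T)=\Pi g\,E_\mu P\,(I-YY^T),
\]
which is $(\varepsilon,r)$-small. The nonzero singular values of $Q-Y$ are $2\sin(\vartheta_i/2)$. So $Q-Y$ is $(2\varepsilon,r)$-small. Together with $\|\tilde C-C\|\le2\varepsilon$, this completes the proof.
\end{proof}

Two consecutive spaces may differ by a very small fraction of their dimension. In that case almost all of their clusters correspond to each other, and this is what Lemma~\ref{lm:complete} requires.

\begin{lemma}\label{lm:band}
Let $Q$ and $Q^\circ$ be given by Lemma~\ref{lm:cut} for $\mu$ and $\mu^\circ=\mu/(4K)$. Then $\ran Q^\circ\subset\ran Q$, and there is a fast isometry onto $\ran Q\ominus\ran Q^\circ$.
\end{lemma}
\begin{proof}
The inclusion follows from \eqref{eq:sandwich}. We mark the quantities belonging to $\mu^\circ$ by a circle, and we may assume that $q=k+\ell-k^\circ-\ell^\circ\ge1$. From
\[
k^\circ+\ell^\circ\le n(\mu/K)\le k+z,\qquad k+\ell\ge n(2\mu^\circ)\ge k^\circ+r^\circ
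\]
we get $q\ge\ell/2$ and $q\ge r^\circ/2$. By \eqref{eq:r},
\begin{equation}\label{eq:q}
r+r^\circ+\ell^\circ+|k-k^\circ|\lesssim q .
\end{equation}

Let $S_a$ and $S_b^\circ$ be the sets defining $C$ and $C^\circ$. Write $m_a$, $m_b^\circ$ and $m_{ab}$ for the masses of $S_a$, $S_b^\circ$ and $S_a\cap S_b^\circ$. Since $\|(I-E_\mu)C^\circ\|\le\varepsilon$, the contraction $(I-CC^T)C^\circ$ is $(2\varepsilon,r)$-small. Call $b$ bad if its column in this matrix has squared norm greater than $\zeta=1/256$. If there are $n_0$ bad indices, the Frobenius norm of the bad columns gives $\zeta n_0\le r+4\varepsilon^2n_0$. Thus $n_0\lesssim r$.

If $b$ is not bad, then
\begin{equation}\label{eq:overlap}
\sum_a\frac{m_{ab}}{m_a}\,\frac{m_{ab}}{m_b^\circ}\ge1-\zeta .
\end{equation}
Call $a$ a child of $b$ if $m_{ab}>m_a/2$. Each $a$ is a child of at most one $b$. Let $t$ be the fraction of the mass of $S_b^\circ$ covered by its children. In \eqref{eq:overlap}, the children contribute at most $t$ and the other sets at most $(1-t)/2$. Hence $t\ge1-2\zeta$. So $b$ has a child, and the other sets contribute at most $\zeta$.

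Among the indices that are not bad, let $n_1$ have exactly one child and let $n_2$ have more. Then $n_1+2n_2\le k$ and $n_0+n_1+n_2=k^\circ$. Therefore $n_2\le k-k^\circ+n_0\lesssim q$.

Match each of the $n_1$ indices $b$ with its child $a$. By \eqref{eq:overlap}, $m_{ab}\ge(1-2\zeta)\max\{m_a,m_b^\circ\}$. Let $C^\cap$ be the cluster matrix of the sets $S_a\cap S_b^\circ$ for the matched pairs. The matched columns of $C$ differ from those of $C^\cap$ by disjointly supported vectors of squared norm $2-2\sqrt{m_{ab}/m_a}\le4\zeta$. The same holds for $C^\circ$. So the matched submatrices of $C$ and $C^\circ$ differ by at most $4\sqrt\zeta=\frac14$ in operator norm.

Extend the matching to a coordinate embedding $J:\R^{k^\circ+\ell^\circ}\to\R^{k+\ell}$. By Lemma~\ref{lm:cut}, the matrix $Q^\circ-QJ$ is
\[
\big(\tfrac14+8\varepsilon,\ r+r^\circ+\ell^\circ+n_0+n_2\big)\text{-small}.
\]
The first parameter is below $\frac12$, and the second is $\lesssim q$ by \eqref{eq:q}. The same is then true of $Q^TQ^\circ-J$. We apply Lemma~\ref{lm:complete} to the fast isometry $Q^TQ^\circ$ and multiply the result by $Q$.
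\end{proof}

\subsection{Stable Decomposition}
Let $\mu_j=(4K)^j/(4\Lambda)$, and let $j_*=O(\log\Lambda)$ be the first index with $2\mu_{j_*-1}\ge\Lambda$. Let $V_j$ be the range of the isometry of Lemma~\ref{lm:cut} for $\mu_j$. Then
\begin{equation}\label{eq:flag}
\ran E_{2\mu_{j-1}}\subset V_j\subset\ran E_{2\mu_j},\qquad\{0\}=V_0\subset V_1\subset\dots\subset V_{j_*}=\R^N .
\end{equation}
Let $\Psi_j$ be the isometry onto $V_j\ominus V_{j-1}$ from Lemma~\ref{lm:band}, and put $\Psi=[\Psi_1,\dots,\Psi_{j_*}]$. If column $i$ of $\Psi$ belongs to $\Psi_j$, we set $\tilde\lambda_i=2\mu_j$. We can now state the main result.

\begin{theorem}\label{thm:main}
There are absolute constants $K_*$ and $p$ such that the following holds for every grounded Laplacian $L$ and every positive diagonal $M$, with $I_i=(\tilde\lambda_i/K_*,\tilde\lambda_i]$.
\begin{enumerate}
\item $\Psi$ is an orthogonal matrix. Both $\Psi$ and $\Psi^T$ can be applied with operator norm error $\eta$ in $O(\nz\log^p(N\Lambda/\eta))$ operations.
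\item $\lambda_i\in I_i$, and column $i$ of $\Psi$ lies in the spectral subspace of $H$ for $I_i$.
\item For every positive continuous function $\varphi$ on $(0,\infty)$,
\[
\tfrac12\diag\big(\inf\nolimits_{I_i}\varphi\big)\le\Psi^T\varphi(H)\Psi\le2\diag\big(\sup\nolimits_{I_i}\varphi\big).
\]
In particular, $\Psi^TH\Psi\simeq\diag(\tilde\lambda_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
Orthogonality follows from \eqref{eq:flag}. Each $\Psi_j$ is built from the levels $j$ and $j-1$ alone, by a bounded number of applications of the lemmas. So all the $\Psi_j$ are fast with the same absolute exponent. There are $O(\log\Lambda)$ of them, which proves (1).

Take $K_*=16K^2$, so that $I_i=(2\mu_{j-2},2\mu_j]$ for the columns of $\Psi_j$. By \eqref{eq:flag}, these columns lie in the spectral subspace for that interval. Their indices satisfy
\[
n(2\mu_{j-2})\le\dim V_{j-1}<i\le\dim V_j\le n(2\mu_j),
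\]
which means that $\lambda_i\in I_i$. This proves (2).

The intervals of distinct levels of equal parity are disjoint. Splitting a vector into its even and odd levels therefore gives the upper bound in (3). The lower bound follows by applying the upper bound to $1/\varphi$ and inverting.
\end{proof}

\subsection{Preconditioning}\label{sec:prec}
We return to \eqref{eq:model}. Let $\psi_i\in V_h$ have the $i$-th column of $M^{-1/2}\Psi$ as its nodal vector. Let $\Pi_j$ be the projection of $V_h$ that discards the coefficients of the levels above $j$. We write $\mathbb A_\omega$ and $\mathbb M_\rho$ for the stiffness and mass matrices.

\begin{corollary}\label{cor:fe}
Let the mesh be shape regular, and let $\omega,\rho>0$ be constant on each element. With constants that depend only on the shape regularity:
\begin{enumerate}
\item The basis $\{\psi_i\}$ satisfies \eqref{eq:main}, and $\tilde\lambda_i$ is equivalent to the $i$-th eigenvalue of $\mathbb M_\rho^{-1}\mathbb A_\omega$.
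\item For all $v\in V_h$ and all $j$,
\begin{gather*}
\|\Pi_jv\|_{0,\rho}\lesssim\|v\|_{0,\rho},\qquad|\Pi_jv|_{1,\omega}\lesssim|v|_{1,\omega},\\
\mu_j\|v-\Pi_jv\|_{0,\rho}^2\lesssim|v|_{1,\omega}^2 .
\end{gather*}
The components $v_j=(\Pi_j-\Pi_{j-1})v$ satisfy
\[
\sum_j\|v_j\|_{0,\rho}^2\simeq\|v\|_{0,\rho}^2,\qquad\sum_j\mu_j\|v_j\|_{0,\rho}^2\simeq|v|_{1,\omega}^2 .
\]
\item For $t\ge0$ and $0\le s\le1$, put
\begin{align*}
A_{s,t}&=\mathbb M_\rho(\mathbb M_\rho^{-1}\mathbb A_\omega+tI)^s,\\
B_{s,t}&=M^{-1/2}\Psi\diag\big((\tilde\lambda_i+t)^{-s}\big)\Psi^TM^{-1/2}.
\end{align*}
Then $\kappa(B_{s,t}A_{s,t})\lesssim1$. The matrix of \eqref{eq:model} is $A_{1,1}$.
\end{enumerate}
All this remains true if $\Psi$ is replaced by its computed approximation with $\eta=(4K_*\Lambda)^{-1}$. One application of $B_{s,t}$ then costs $O(N\log^p(N\Lambda))$ operations, with $\Lambda$ as in \eqref{eq:Lambda}.
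\end{corollary}
\begin{proof}
Part (1) follows from \eqref{eq:fe}, Theorem~\ref{thm:main} and the min-max principle. Part (2) is read off from \eqref{eq:main}. So is part (3) for $s=0$ and $s=1$, and the other values of $s$ follow by interpolation of Hilbert norms.

A perturbation of size $\eta$ in $\Psi$ changes $H^{1/2}\Psi\diag(\tilde\lambda_i^{-1/2})$ by at most $\Lambda\eta$. The singular values of the latter matrix lie in $[(2K_*)^{-1/2},\sqrt2]$. Hence \eqref{eq:main} persists, and with it the other statements.
\end{proof}

\section{Cost of the construction}\label{sec:cost}
The proof of Theorem~\ref{thm:struct} removes one cluster at a time. To obtain an almost linear algorithm, we remove a fixed fraction of them at once.

\begin{lemma}\label{lm:batch}
A cluster matrix as in Theorem~\ref{thm:struct} can be found with high probability in $\nz^{1+o(1)}\log^{O(1)}(N\Lambda)$ operations.
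\end{lemma}
\begin{proof}
We compute $\Delta$ and proceed in batches. Since $\Delta$ is sparse, the cutoffs of $\Delta_U$ are fast. Estimates of $a(U)$ and $\nu(U)$ within $10\%$ certify either that $U$ is terminal, in which case we stop, or that it is reducible. In the second case we do the following, where $\gamma$ is a small absolute multiple of $\sqrt\xi$.

\emph{Centers.}
Compute estimates $\hat a_x$ of all $a_x$ with relative error $\gamma$, and disregard for this batch the nodes with $\hat a_x<\gamma^2/N$. These have total $a$-measure at most $2\gamma^2$. Make each other node $y$ a center, independently, with probability $\gamma^2\hat a_y$.

\emph{Correlations.}
For each $x$, consider the vector $(c_{xy})_y$ indexed by the centers. By \eqref{eq:bessel} and Chernoff's bound, its squared norm is $O(\log N\Lambda)$ with high probability. Up to relative errors $O(\gamma)$, these vectors are the rows of a diagonally scaled submatrix of $\chi_{\xi,2\xi}(\Delta_U)^2$, which is a fast matrix.

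We use a heavy hitter sketch \cite{CCF,LNNT}. This is a random linear map with $\beta^{-2}\log^{O(1)}(N\Lambda)$ rows. From the image of a vector $c$ one recovers, in a comparable time and with high probability, a sparse vector within $\beta|c|$ of $c$ in every entry. Take $\beta\simeq\gamma/\sqrt{\log N\Lambda}$. Sketching all rows at once takes polylogarithmically many products with the fast matrix. So in nearly linear time we obtain a sparse array with $\hat c_{xy}=c_{xy}+O(\gamma)$.

\emph{Disjoint supports.}
Put $\hat v^y_x=\sqrt{\hat a_x}\,(|\hat c_{xy}|-\tau)_+$. Then $\hat v^y$ is supported in $N_y$, and $|\hat v^y-v^y|\lesssim\gamma/\tau$ by \eqref{eq:bessel}. Now set to zero the entries at every node that lies in two of the supports.

Given that $y$ is a center, the probability that $N_x$ contains another center is at most $2\gamma^2a(N_x)\le8\gamma^2/\tau^2$. Since $|v^y|\le1$, Markov's inequality shows that the bound $|\hat v^y-v^y|\lesssim\gamma/\tau$ survives with conditional probability at least $\frac12$. The implied constants here do not involve $\xi$. By the choice of $\gamma$, we then have $|\hat v^y-v^y|\le\sqrt\xi/\tau$.

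\emph{Extraction.}
Apply (Ch1) to every nonzero $\hat v^y$. If the resulting set has $\phi\le\theta/4$, run at most $2\tau^{-6}$ rounds of the procedure in Lemma~\ref{lm:extract}, and keep the cluster if one is found.

Maximizing \eqref{eq:trim} is a minimum cut problem on $S_i$ with two terminals. The permitted additive error lets us round the capacities to integers of size $(N\Lambda)^{O(1)}$. By \cite{CKLPPS} and capacity scaling, such a problem with $e$ edges costs $e^{1+o(1)}\log^{O(1)}(N\Lambda)$ operations. The power method either certifies \eqref{eq:poincare} or finds a function as in (Ch2); the proof of Lemma~\ref{lm:extract} applies whenever such a function is found. As the supports are disjoint, one batch has the stated cost.

\emph{Number of batches.}
The good nodes that were not disregarded have $a$-measure at least $\tau^2a(U)/8$. By Lemmas~\ref{lm:local} and~\ref{lm:extract}, the expected number of clusters found in the batch is therefore $\gtrsim a(U)\gtrsim n_U(\theta)\ge1$.

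On the other hand, the cluster matrix of any disjoint clusters inside $U$ satisfies $C^T\Delta C\le\theta I$. So this batch and all later ones together find at most $n_U(\theta)$ clusters. It follows that, with probability $\gtrsim1$, the batch finds $\gtrsim n_U(\theta)$ clusters, and this is a fixed fraction of all those still to be found. That can happen only $O(\log N)$ times. With high probability there are thus $O(\log N\Lambda)$ batches.
\end{proof}

\begin{theorem}\label{thm:setup}
Given a grounded Laplacian $L$, a positive diagonal $M$ and the bound $\Lambda$, a randomized algorithm computes the numbers $\tilde\lambda_i$ and the fast representation of $\Psi$ in Theorem~\ref{thm:main}. It succeeds with high probability and uses $\nz^{1+o(1)}\log^{O(1)}(N\Lambda)$ exact arithmetic operations. In particular, it finds every eigenvalue $\lambda_i$ within the absolute factor $K_*$.
\end{theorem}
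\begin{proof}
On each of the $O(\log\Lambda)$ levels we apply Lemma~\ref{lm:batch}. The rest of the work on a level consists of two approximate Cholesky factorizations, an estimate of $r$, the matching in Lemma~\ref{lm:band}, and a bounded number of calls to Lemma~\ref{lm:sketch} and of Gram--Schmidt steps of bounded size. The matching needs only the at most $N$ nonzero masses $m_{ab}$. The numbers $z$ and $n(\mu)$ of Theorem~\ref{thm:struct} occur only in the analysis and are never computed.
\end{proof}

\begin{remark}
We do not know whether $K_*$ can be brought close to one at the same cost, or whether the logarithmic factors can be removed from the cost of the transform.
\end{remark}

\end{document}
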